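# Differential Privacy Erases Low-Rank Structure Unless Memory Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DP-GRAPE bring the memory footprint of differentially private (DP) training close to that of ordinary training. Their design rests on the observation that clipping and noise wash out low-rank structure. We show that a form of this phenomenon affects every low-memory private algorithm, and that it limits how much memory can be saved. Let $n$ records be drawn from a random $k$-dimensional subspace of $\mathbb F_2^d$. We prove that the output of any $(\varepsilon,\delta)$-DP algorithm with $q$ passes and $ck^2/q$ bits of memory is within total variation distance $n\delta+2^{-ck}$ of its output on uniformly random records. This holds for an observer who knows the subspace, for $n\le 2^{ck}$, and for $\varepsilon\le ck$. Neither privacy nor small memory has this effect alone. We deduce that a classification task that is learnable with $O(k)$ bits needs $\tilde\Theta(k^2/q)$ bits to be learned privately, for every $q\le k$. The same gap holds for a smooth Lipschitz loss that one step of SGD minimizes. Finally, a quadratic gap is the largest possible whenever a record fits in the memory of the non-private learner.

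## 1 Introduction

Private training is usually more memory-hungry than ordinary training. A direct implementation of DP-SGD (Abadi et al., 2016) holds one gradient for each example in the batch. Ghost clipping (Li et al., 2021), zeroth-order methods (Zhang et al., 2024) and random gradient projection (Mulrooney et al., 2026) remove much of this overhead. Their success suggests that anything learnable in small memory should also be privately learnable in about the same memory, given enough data.

Mulrooney et al. (2026) also report that privatized gradients lose their low-rank spectrum. This is why DP-GRAPE uses random subspaces and does not learn them. Privacy itself is not the cause, since subspaces can be recovered exactly under DP (Singhal & Steinke, 2021; Kaplan et al., 2025). Those algorithms, however, hold an entire basis in memory.

We connect the two issues. For rank over $\mathbb F_2$, privacy and small memory together erase low-rank structure completely, whatever the algorithm. Our main contributions are:

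- **An erasure theorem.** Unless passes times memory is $\Omega(k^2)$, the output of a private algorithm is essentially independent of the rank-$k$ subspace that contains its data (Theorem 4.1).
- **A tight memory cost for private learning.** A task with $O(k)$-bit records needs $O(k)$ bits without privacy and $\tilde\Theta(k^2/q)$ bits with privacy in $q\le k$ passes. Below the threshold, private learners do no better than guessing, even with exponentially many records (Theorem 4.2).
- **A limit for gradient-based training.** The gap persists for a Lipschitz, smooth loss that plain SGD minimizes (Corollary 5.1).
- **A matching general bound.** Any learner with $S$ bits of memory and $b$-bit records has a private counterpart with $O(Sb)$ bits (Proposition 3.1).

**Table 1.** Memory lower bounds caused by privacy.

| Work | Task | Privacy unit | Unconditional | Passes |
|---|---|---|---|---|
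| Dinur et al. (2023) | Answering encrypted queries | Record | No | One |
| Epasto et al. (2026) | Continual release on streams | User with many updates | Yes | One |
| This work | Learning from i.i.d. data | Record | Yes | Any number |

The closest works appear in Table 1. Dinur et al. (2023) ask whether privacy requires more space, and separate efficient algorithms under a cryptographic assumption. Epasto et al. (2026) give an unconditional separation, which comes from the need to track users who contribute many updates. Both gaps are exponential in their models. Training differs in that the learner can hold many whole records and can revisit its data. Proposition 3.1 shows that a quadratic gap is then the most that can occur.

Our proof uses the fact that small-memory algorithms cannot detect a hidden hyperplane. This line of work begins with Raz (2016), and Garg et al. (2020) treat one-pass testing. For recovering a parity, Lyu et al. (2023) handle a constant number of passes, and *Parity Learning Beyond Constant Passes* (2027) gives a trade-off between passes and memory. We need a multi-pass testing bound, so we prove one by adapting Raz's subspace decomposition. Such bounds apply equally to private and non-private algorithms, so they give no separation by themselves. The new step shows that privacy extends the indistinguishability to an observer who *knows* the subspace. It is inspired by record-by-record hybrids from traitor tracing (Dwork et al., 2009; Kowalczyk et al., 2016) and by the leakage resilience of random subspaces (Brakerski et al., 2010). The use of a stored example as a classifier that is hard to privatize also appears in Bun & Zhandry (2016).

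## 2 Background

**Notations & Definitions.** Vector spaces are over $\mathbb F_2$, except for the parameter space in Section 5. A random subspace is uniform among those of the stated dimension. We write TV for total variation distance, and $h[U]$ for the average of a function $h$ over a set $U$. All statements assume that $k$ is sufficiently large.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP (Dwork et al., 2006) if
$$\mathbb E\,\varphi(\mathcal A(X))\le e^{\varepsilon}\,\mathbb E\,\varphi(\mathcal A(X'))+\delta \tag{1}$$
for all datasets $X,X'$ that differ in one record and all measurable $\varphi$ with values in $[0,1]$. This is equivalent to the usual definition with events. Only the final output must be private.

**Memory-Bounded Training.** A *$(q,S)$-algorithm* reads its $n$ records $q$ times in a fixed order and carries at most $S$ bits from one record to the next. It has a free read-only random tape. Each new state is an arbitrary function of the tape, the time, the previous state and the current record. The output is an arbitrary function of the tape and the final state.

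Random projection matrices are therefore free. An optimizer that takes $T$ steps and accumulates each batch in index order makes $T$ passes, however the batches are chosen.

For a subspace $U$, we write $Q_U$ for the law of the output on $n$ independent uniform elements of $U$.

## 3 Methodology

We need a task in which any one vector of a hidden subspace helps to predict. Equip $\mathbb F_2^{2k}$ with the symplectic form
$$\omega(x,y)=\sum_{i=1}^k (x_iy_{k+i}+x_{k+i}y_i),$$
and let $U^\perp$ be the orthogonal complement of $U$ under $\omega$. A subspace $V$ is *Lagrangian* if $V=V^\perp$, in which case it has dimension $k$.

In the **subspace classification task**, $V$ is a uniformly random Lagrangian. A record is a pair $(z,y)$ with a uniform label $y\in\{0,1\}$. The vector $z$ is uniform in $V$ if $y=1$, and uniform in the set complement $V^c$ otherwise. The learner may output any classifier $h:\mathbb F_2^{2k}\to\{0,1\}$. Its accuracy is
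$$\mathrm{Acc}=\tfrac12+\tfrac12\,\mathbb E\big(h[V]-h[V^c]\big), \tag{2}$$
where the expectation is over $V$, the data and the learner.

### 3.1 A Naïve Learner

Keep the first ten positive examples $x_1,\dots,x_{10}$, and predict $1$ exactly when $\omega(x_j,z)=0$ for all $j$. Every $z\in V$ passes, while a fixed $z\notin V$ passes with probability $2^{-10}$. With $100$ records and $20k+O(1)$ bits, this learner has accuracy at least $0.99$.

It also publishes ten records. Replacing them with random sums of many positive examples does not restore privacy. One positively labeled record outside $V$ moves such a sum out of $V$ with probability $1/2$.

### 3.2 Our Algorithm

A private learner can instead compute a small subspace that depends only on $V$. Let $W$ be spanned by the first $D=k+10$ coordinate vectors, and put $\lambda=\ln(2/\delta)/\varepsilon$. We compute $V\cap W$ on disjoint groups of records and release it only if the groups agree. This combines sample-and-aggregate (Nissim et al., 2007), propose-test-release (Dwork & Lei, 2009) and the block Wiedemann method (Coppersmith, 1994).

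> **Algorithm 1.** Private subspace classification
>
> 1. Split the data into $G=\lceil100\lambda\rceil$ groups of $4D$ consecutive records.
> 2. In each group, let $x_1,\dots,x_D$ be the first $D$ positive examples. They define the $D\times D$ matrix $M_{ij}=\omega(x_i,e_j)$. If there are too few, the group returns $\bot$.
> 3. Each remaining group runs the routine of Lemma A.1 to compute $\ker M\subseteq W$, and returns the result.
> 4. Let $\hat N$ be the most frequent result, with ties broken by a fixed rule, and let $\hat c$ be its count.
> 5. If $\hat N\ne\bot$ and $\hat c+\mathrm{Lap}(1/\varepsilon)>G/2+1+\ln(1/\delta)/\varepsilon$, output the indicator of $\hat N^\perp$. Otherwise output $h\equiv0$.

### 3.3 Memory Requirements

**Table 2.** Resources for subspace classification. The lower bound assumes $n\delta\le1/2$.

| Learner | Passes | Records | Memory (bits) |
|---|---|---|---|
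| Naïve (non-private) | $1$ | $O(1)$ | $O(k)$ |
| Algorithm 1 | $1$ | $O(\lambda k)$ | $O(k^2+\lambda k)$ |
| Algorithm 1 | $q\le k$ | $O(\lambda k)$ | $O(\lambda k^2/q)$ |
| Any private learner with accuracy $0.99$ | $q$ | up to $2^{k/80}$ | $\Omega(k^2/q)$ |

For constant $\varepsilon$ and inverse-polynomial $\delta$, the bounds match up to a constant in one pass, and up to $O(\log k)$ in general. No task with records this short has a larger gap.

**Proposition 3.1.** *Consider a loss with values in $[0,1]$ and records of $b$ bits. For every $(q,S)$-learner and all $\alpha,\varepsilon\in(0,1]$, there is a one-pass $(\varepsilon,0)$-DP learner with $O\big(Sb(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$ bits of memory. On every distribution, its expected population loss exceeds that of the original learner by at most $\alpha$.*

## 4 Analyzing the Privacy-Memory Tradeoff

In both theorems, $c>0$ is an absolute constant. Formal statements and proofs are in Appendix B.

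**Theorem 4.1 (Informal).** *Let $V\subseteq\mathbb F_2^d$ be a random $k$-dimensional subspace. If $qS\le ck^2$, $n\le2^{ck}$ and $\varepsilon\le ck$, then every $(\varepsilon,\delta)$-DP $(q,S)$-algorithm satisfies*
$$\mathbb E_V\,\mathrm{TV}\big(Q_V,\,Q_{\mathbb F_2^d}\big)\le n\delta+2^{-ck}.$$

**Theorem 4.2 (Informal).** *Under the same conditions, every $(\varepsilon,\delta)$-DP $(q,S)$-learner has accuracy at most $\frac12+\frac{n\delta}2+2^{-ck}$ on subspace classification.*

*Remark 1.* The expectation over $V$ stands outside the distance. Memory bounds alone show only that the *mixture* $\mathbb E_VQ_V$ is close to $Q_{\mathbb F_2^d}$. That weaker statement holds even for the algorithm that prints its first record.

*Remark 2.* The dependence on $\delta$, $\varepsilon$ and $qS$ is essentially optimal. Take $d=2k$.

- Publishing a random record with probability $n\delta$ is $(0,\delta)$-DP and gives distance $(1-2^{-k})n\delta$.
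- Publishing the first record or a uniform vector, each with probability $1/2$, is $(O(k),0)$-DP and gives distance about $1/2$.
- With $\tilde O(k^2/q)$ bits, the method of Algorithm 1 privately finds linear equations satisfied by $V$. The rows of $M$ are then the first $D$ coordinates of the records.

The proof starts with records from a subspace $A\subset V$ of half the dimension, and replaces them one at a time by uniform vectors. Suppose record $i$ is replaced by an outlier $x$, and let $A'=A+\langle x\rangle$. An observer who knows only $A'$ sees no change, because a small-memory algorithm cannot detect the hyperplane $A$ inside $A'$.

Privacy lets us return from $A'$ to $A$. When $x$ is absent from the data, knowing $A'$ instead of $A$ changes the observer's averaged score by an exponentially small amount. By (1), this remains true when $x$ is present, up to an additive $\delta$. The factor $e^\varepsilon$ multiplies only this small quantity and never compounds across records. This is why $n$ can be exponential and $\varepsilon$ linear in $k$.

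## 5 Consequences for Gradient-Based Training

The separation holds under the Lipschitzness and smoothness assumptions used to analyze DP-GRAPE.

**Corollary 5.1.** *There is a loss $f(w;z)$ with $w\in\mathbb R^p$ and $p=\Theta(k)$, bounded by $1$, $O(1)$-Lipschitz and $O(1)$-smooth in $w$, with the following properties when $z$ is uniform in a random Lagrangian.*

1. *SGD started at $0$, with batch size $1$ and step size $1$, reaches a global minimizer of the population loss in one step with probability $1-2^{-k}$, and stays there.*
2. *Under the conditions of Theorem 4.2 and $n\delta\le1/20$, every $(\varepsilon,\delta)$-DP $(q,S)$-algorithm has expected excess population loss at least $3/4$.*

A private optimizer that succeeds in $T$ steps therefore needs $\Omega(p^2/T)$ bits. This covers every choice of projection, clipping rule, optimizer state and noise distribution. It is consistent with the guarantee for DP-GRAPE, which concerns stationary points. Non-convexity is essential, since for smooth convex losses a single pass of private SGD attains the optimal rates (Feldman et al., 2020).

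## 6 Conclusion

The memory overhead of private training cannot always be removed. When records fit in the non-private learner's memory, the worst-case overhead is quadratic. On our task, extra passes reduce it only proportionally, and exponentially many extra records do not remove it.

Our hard tasks are constructed, use a specified family of distributions, and measure rank over $\mathbb F_2$. We make no claim about real singular subspaces or particular neural networks. It remains open whether the bound holds with $q$ counting freshly shuffled epochs.

### Broader Impact Statement

On some tasks, every accurate low-memory model exposes training records. A small memory footprint should not be taken as evidence of privacy.

## A Private Learners

**Lemma A.1.** *Let $N\subseteq\mathbb F_2^D$ be an unknown subspace of dimension $t=10$. Let the rows of a $D\times D$ matrix $M$ be independent and uniform in the annihilator of $N$. For every $q\ge1$, a routine with at most $q$ passes over the rows and $O(D+D^2/q)$ bits returns $N$ with probability at least $1-2^{-9}$.*

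*Proof.* For $u\notin N$, the vector $Mu$ is uniform. A union bound over $\mathbb F_2^D/N$ gives $\ker M=N$ except with probability $2^{-t}$. If $q<12$, store $M$ and use Gaussian elimination.

Otherwise let $b=\max\{24,\lceil6D/q\rceil\}$ and $\ell=\lceil D/b\rceil+1$. Draw uniform $D\times b$ matrices $Y,Z$, and define
$$\mathbf Y=[Y,MY,\dots,M^{\ell-1}Y],\qquad \mathbf Z=[Z,M^\top Z,\dots,(M^\top)^{\ell-1}Z].$$
One pass multiplies a $D\times b$ matrix by $M$. The matrix $H=\mathbf Z^\top M\mathbf Y$ has blocks $Z^\top M^{i+j+1}Y$. It can thus be computed in $2\ell-1$ passes and stored in $O(\ell b^2)=O(Db)$ bits.

Sample $b$ independent uniform vectors of $\ker H$, which rejection sampling does in the same space. Multiply them by $\mathbf Y$ using Horner's rule, and return the span of the results. This takes at most $3\ell\le q$ passes in total and $O(Db)$ bits. If $\mathbf Y$ and $\mathbf Z$ have rank $D$, then $\mathbf Y$ maps $\ker H$ onto $\ker M$. The results then span $N$ except with probability $2^{t-b}$.

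It remains to check the ranks. If $\mathbf Y$ has smaller rank, some $u\ne0$ satisfies $Y^\top(M^\top)^iu=0$ for all $i<\ell$. Given $M$, this has probability $2^{-be}$, where $e$ is the dimension spanned by these $\ell$ iterates of $u$. While the iterates remain linearly independent, the next one is uniform in a space of dimension $D-t$. Each value $e<\ell$ therefore has probability at most $2^{e+t-D}$. Summing over $u$ bounds the failure probability by
$$\sum_{e\ge1}2^{e+t-be}+2^{D-b\ell}\le2^{t+2-b}+2^{-b}.$$

For $\mathbf Z$, apply the same argument to the iterates $M^iu$ modulo $N$, since $M$ induces a uniformly random endomorphism of $\mathbb F_2^D/N$. The vectors $u\in N$ add at most $2^{t-b}$. The total failure probability is at most $2^{-t}+2^{t+4-b}\le2^{-9}$. ∎

**Theorem A.2.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-DP, has accuracy at least $0.99$, and meets the bounds in Table 2.*

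*Proof.* **Privacy guarantee.** Fix the coins of the groups. Changing one record changes at most one result, so $\hat c$ changes by at most $1$. If $\hat N$ is unchanged, the Laplace mechanism gives $\varepsilon$-DP. Otherwise $\hat c\le G/2+1$ on both datasets, and each run passes the threshold with probability at most $\delta/2$.

**Utility guarantee.** Let $N=V\cap W$. It has dimension $10$ unless $V\cap W^\perp\ne0$. By symmetry, a fixed nonzero vector lies in $V$ with probability $1/(2^k+1)$, so this exception has probability at most $2^{-10}$.

Since $V=V^\perp$, the rows of $M$ are uniform in the annihilator of $N$. A group has too few positive examples with probability at most $e^{-D/2}$. Given $V$ with $\dim N=10$, the groups therefore return $N$ independently, each with probability at least $0.99$.

We have $G\ge69$, and the threshold is at most $0.53G$. By Hoeffding's inequality and the Laplace tail bound, with probability at least $0.999$ the count of $N$ is at least $3G/4$ and the threshold is passed. The indicator of $N^\perp$ accepts all of $V$ and at most a $2^{-10}$ fraction of $V^c$.

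**Memory.** All groups share the same passes, which costs $O(G(k+k^2/q))$ bits. In one pass, the groups reuse one workspace and store only their $O(k)$-bit results, with any result of dimension other than $10$ replaced by $\bot$. ∎

*Proof of Proposition 3.1.* Draw the tape of the given learner. Its possible outputs now form a data-independent set of at most $2^S$ hypotheses. The best of them has population loss at most the learner's expected loss given that tape. Store $n'$ records and select from this set with the exponential mechanism, as in Kasiviswanathan et al. (2011). Uniform convergence costs $O(\sqrt{S/n'})$ in expectation, and the selection costs $O(S/(\varepsilon n'))$. It suffices to take $n'=O(S/\alpha^2+S/(\alpha\varepsilon))$. ∎

## B Privacy and Memory Analysis

**Notations and Lemmas.** A $(q,S)$-algorithm remains one if we fix some of its records, restrict the others to a fixed subspace, or post-process its output. The first three lemmas do not assume privacy.

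**Lemma B.1 (Hyperplanes are hidden).** *Let $r$ be sufficiently large, $n\le2^{r/20}$ and $qS\le r^2/200$. Consider a $(q,S)$-algorithm with output in $[0,1]$. Its expected output on uniform samples from $\mathbb F_2^r$ differs by at most $2^{-r/11}$ from its expected output on uniform samples from a random hyperplane through $0$.*

*Proof.* By averaging, we may assume that the algorithm is deterministic and Boolean. Let $\mathbb P$ and $\mathbb P_{\rm hyp}$ denote the two input laws. Put
$$m=\lfloor r/20\rfloor,\qquad\zeta=2^{-r^2/60}.$$
The states at the ends of the $q$ passes partition the inputs into at most $2^{qS}$ events. We show that each such event $R$ satisfies
$$\mathbb P_{\rm hyp}(R)\ge\big(1-2^{m-r}-2^{1-r/10}\big)\,\mathbb P(R)-nr2^{qS}\zeta. \tag{3}$$
Since $2^{2qS}\zeta\le2^{-r^2/150}$, summing (3) over the accepting events, and then over the rejecting events, proves the lemma.

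Fix $R$. Running the $q$ passes side by side from their prescribed initial states decides $R$ in one pass, with at most $2^{qS}$ states.

*Step 1: heavy samples.* Let $\alpha_t(v)$ be the probability under $\mathbb P$ that this one-pass program accepts from state $v$ after $t$ samples. If $\alpha_{t-1}(v)>0$ and the sample $x$ leads from $v$ to $v'$, set
$$\nu_t(x\mid v)=2^{-r}\alpha_t(v')/\alpha_{t-1}(v).$$
This is a probability distribution in $x$. Call $x$ *heavy* if $\nu_t(x\mid v)>2^{-r/2}$. If $\alpha_{t-1}(v)=0$, no sample is heavy.

Under $\mathbb P$, each sample is heavy with conditional probability at most $2^{-r/2}$. Hence more than $m$ heavy samples occur with probability at most $(n2^{-r/2})^{m+1}\le\zeta$. Augment the state to $Y_t=(v,j)$, where $j$ counts heavy samples, and discard a path when $j>m$.

*Step 2: subspace labels.* Following Raz (2016), we label each surviving path with a subspace $K_t$, starting from $K_0=0$. At time $t$, put $K^+=K_{t-1}+\langle x_t\rangle$. For each state $y$, let $\mu$ be the subprobability law of $K^+$ on surviving paths with $Y_t=y$. While the total mass $|\mu|$ is at least $\zeta$, choose $L$ of maximal dimension such that
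$$\mu\{K^+\supseteq L\}\ge2^{-r\dim L/2}\,|\mu|.$$
The subspace $L=0$ always qualifies. Give these paths the label $K_t=L$ and remove them from $\mu$. Discard the paths left at the end. Over the whole process, the discarded mass is at most $nr2^{qS}\zeta$.

We claim by induction that $\dim K_t\le m$. Otherwise some chosen $L$ has dimension $m+1$. The quantity $\dim(K_i\cap L)$ grows by at most one in step $i$, and only if $x_i\in K_{i-1}+L$. This has conditional probability at most $2^{2m+1-r}$. Therefore
$$\zeta\,2^{-r(m+1)/2}\le\mathbb P(K^+\supseteq L)\le(n2^{2m+1-r})^{m+1}.$$
This gives $\zeta\le2^{-r(m+1)/3}<\zeta$, a contradiction.

Let $s$ be uniform in $\mathbb F_2^r$, let $\chi_s(x)=(-1)^{s\cdot x}$, and define
$$\phi_K(s)=\sum_{z\in K}\chi_s(z)=2^{\dim K}\,\mathbf 1\{s\cdot z=0\text{ for all }z\in K\}.$$
Let $\pi$ be the normalized law of $K^+$ on a piece that received the label $L$. Maximality of $L$ gives $\pi(z\in K^+)\le2^{-r/2}$ for every $z\notin L$. Since $|K^+|\le2^{m+1}$, Parseval's identity gives
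$$\mathbb E_s\big(\mathbb E_\pi\phi_{K^+}(s)-\phi_L(s)\big)^2=\sum_{z\notin L}\pi(z\in K^+)^2\le2^{m+1-r/2}. \tag{4}$$

*Step 3: comparison with the hyperplane law.* With expectations under $\mathbb P$, define
$$p_t(y,s)=\mathbb E\Big[\mathbf 1\{Y_t=y\}\prod_{i\le t}(1+\chi_s(x_i))\Big],\qquad g_t(y,s)=\mathbb E\big[\mathbf 1\{\text{surviving},\,Y_t=y\}\,\phi_{K_t}(s)\big].$$
For $s\ne0$, $p_t(y,s)$ is the probability of reaching $y$ on samples from the hyperplane with normal $s$. We have $p_t=\mathcal T_tp_{t-1}$ for the positive operator
$$(\mathcal T_tf)(y',s)=\sum_{(y,x)\to y'}2^{-r}(1+\chi_s(x))f(y,s).$$
Also $\phi_{K+\langle x\rangle}(s)\le(1+\chi_s(x))\phi_K(s)$. Together with (4), this gives $g_t\le\mathcal T_tg_{t-1}+e_t$, where $e_t\ge0$ and
$$\mathbb E_se_t(y,s)\le2^{m-r/4}\,\mathbb P(Y_t=y).$$
The deficit $\rho_t=(g_t-p_t)_+$ therefore satisfies
$$\rho_t\le\mathcal T_t\rho_{t-1}+e_t,\qquad \rho_t(y,s)\le2^m\,\mathbb P(Y_t=y).$$

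We measure it by
$$\Lambda_t=\sum_{y=(v,j)}2^{m-j}\alpha_t(v)\,\mathbb E_s\rho_t(y,s),\qquad\Lambda_0=0.$$
A heavy sample halves the weight $2^{m-j}$, which offsets the factor $1+\chi_s(x)\le2$. Applying $\mathcal T_t$ thus multiplies the weighted contribution of $(y,s)$ by at most $1+\beta_v(s)$, where
$$\beta_v(s)=\sum_{x\text{ not heavy}}\nu_t(x\mid v)\chi_s(x).$$
By Parseval's identity, $\mathbb E_s|\beta_v(s)|\le2^{-r/4}$. At every time, $\sum_y\alpha_t(v)\mathbb P(Y_t=y)\le\mathbb P(R)$. So the terms $\beta_v$ and $e_t$ each add at most $2^{2m-r/4}\mathbb P(R)$ per step, and
$$\Lambda_n\le n2^{2m+1-r/4}\,\mathbb P(R)\le2^{1-r/10}\,\mathbb P(R).$$

Finally, $\alpha_n$ is the indicator of acceptance, and $\mathbb E_s[\mathbf 1\{s\ne0\}\phi_K(s)]\ge1-2^{m-r}$ whenever $\dim K\le m$. Multiply $p_n\ge g_n-\rho_n$ by $\mathbf 1\{s\ne0\}$, average over $s$, and sum over the accepting states. This proves (3). ∎

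**Lemma B.2.** *Let $n\le2^{k/40}$ and $qS\le k^2/800$, and put $\gamma=2^{-k/22}$. Fix a $k$-dimensional space $V$, and let $A\subseteq V$ be a random subspace of dimension $a\ge\lfloor k/2\rfloor$. For every $(q,S)$-algorithm and every fixed $\varphi$ with values in $[0,1]$,*
$$\big|\mathbb E_{Q_V}\varphi-\mathbb E_A\mathbb E_{Q_A}\varphi\big|\le k\gamma.$$

*Proof.* Descend from $V$ to $A$ by repeatedly taking a random hyperplane. At each step, condition on the current space, whose dimension is at least $k/2$, and apply Lemma B.1. ∎

**Lemma B.3 (One more vector changes little).** *Let $T$ map the $k$-dimensional subspaces of $\mathbb F_2^d$ to $[0,1]$. Let $\Psi(U)$ be the average of $T(V)$ over all $V\supseteq U$. Fix $A$ of dimension $a<k$, and let $x$ be uniform outside $A$. Then $\Delta(x)=\Psi(A+\langle x\rangle)-\Psi(A)$ satisfies*
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\le\frac1{2^{k-a}-1}.$$

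*Proof.* Pass to the quotient by $A$, where $V$ has dimension $j=k-a$. Draw $V$ uniformly, and then draw $x$ uniformly from $V\setminus\{0\}$. Then $x$ is a uniform nonzero vector and $\Delta(x)=\mathbb E[T(V)\mid x]-\mathbb ET(V)$. In particular, $\mathbb E\Delta=0$.

Let $\bar\Delta(V)$ be the average of $\Delta$ over $V\setminus\{0\}$. Then
$$\mathbb E\Delta^2=\mathbb E[T(V)\bar\Delta(V)]\le(\mathbb E\bar\Delta^2)^{1/2}.$$
Two independent points $x,x'$ of $V\setminus\{0\}$ coincide with probability $1/(2^j-1)$. Otherwise they form a uniform pair of distinct nonzero vectors, for which $\mathbb E[\Delta(x)\Delta(x')]\le0$. Thus $\mathbb E\bar\Delta^2\le\mathbb E\Delta^2/(2^j-1)$, and the claim follows. ∎

**Privacy-Memory Tradeoff.** We can now prove the main results.

**Theorem B.4 (Formal version of Theorem 4.1).** *Let $k\le d$, $n\le2^{k/40}$, $qS\le k^2/800$ and $\varepsilon\le k/8$. Let $V$ be a random $k$-dimensional subspace of $E=\mathbb F_2^d$. Every $(\varepsilon,\delta)$-DP $(q,S)$-algorithm satisfies*
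$$\mathbb E_V\,\mathrm{TV}(Q_V,Q_E)\le n\delta+2^{-k/50}.$$

*Proof.* Write $h$ for the output. For each $V$, choose a test $T(h,V)\in[0,1]$ with
$$\mathbb E_{Q_V}T(h,V)-\mathbb E_{Q_E}T(h,V)=\mathrm{TV}(Q_V,Q_E).$$
Let $\Psi(h,U)$ be the average of $T(h,V)$ over all $V\supseteq U$. Put $a=\lfloor k/2\rfloor$ and $\kappa=(2^{k-a}-1)^{-1/2}$.

Let $A$ be a random $a$-dimensional subspace of $E$. Define $\psi_i=\mathbb E\Psi(h,A)$ in the experiment where the first $i$ records are uniform in $E$ and the others are uniform in $A$. When $i=n$, the output is independent of $A$, so
$$\psi_n=\mathbb E_V\mathbb E_{Q_E}T(h,V).$$
Applying Lemma B.2 for each $V$ gives
$$\mathbb E_V\mathbb E_{Q_V}T(h,V)\le\psi_0+k\gamma.$$
It remains to bound $\psi_{i-1}-\psi_i$.

Draw $x$ uniformly from $E\setminus A$, and set $A'=A+\langle x\rangle$. Let the records before $i$ be uniform in $E$ and those after $i$ be uniform in $A$. In experiment *in*, record $i$ is uniform in $A$. In experiment *out*, it equals $x$.

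In experiment *in*, $x$ is independent of $h$ given $A$. Lemma B.3 therefore gives
$$\psi_{i-1}=\mathbb E_{\rm in}\Psi(h,A)=\mathbb E_{\rm in}\Psi(h,A'). \tag{5}$$

**Using the memory bound.** Condition on $A'$ and on the first $i-1$ records. Then $A$ is a uniform hyperplane of $A'$, and $x$ is uniform in $A'\setminus A$. Let $\theta$ be the expectation of $\Psi(h,A')$ when records $i,\dots,n$ are uniform in $A'$. By Lemma B.1, the expectation in experiment *in* is within $\gamma$ of $\theta$.

Now take the equal mixture of *in* and *out*. In this mixture, record $i$ is uniform in $A'$ and independent of $A$. Condition on it as well, and apply Lemma B.1 to the later records. The expectation in the mixture is then also within $\gamma$ of $\theta$. Removing the conditioning gives
$$\mathbb E_{\rm in}\Psi(h,A')\le\mathbb E_{\rm out}\Psi(h,A')+4\gamma. \tag{6}$$

**Using privacy.** Couple the two experiments so that they share $A$, $x$ and all records other than record $i$. Given these choices and record $i$ of experiment *in*, the two datasets are neighbors. Moreover,
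$$\varphi(h)=\big(\Psi(h,A')-\Psi(h,A)\big)_+$$
is then a fixed function with values in $[0,1]$. Apply (1) and average. Lemma B.3 gives $\mathbb E_{\rm in}\varphi\le\kappa$, so
$$\mathbb E_{\rm out}\Psi(h,A')\le\mathbb E_{\rm out}\Psi(h,A)+e^\varepsilon\kappa+\delta. \tag{7}$$

**Summing over records.** The uniform laws on $E\setminus A$ and on $E$ are at distance $2^{a-d}\le2^{-k/2}$. Hence $\mathbb E_{\rm out}\Psi(h,A)\le\psi_i+2^{-k/2}$. Combining this with (5)–(7) and summing over $i$,
$$\mathbb E_V\mathrm{TV}(Q_V,Q_E)\le n\delta+n\big(4\gamma+e^\varepsilon\kappa+2^{-k/2}\big)+k\gamma.$$
Here $n\gamma\le2^{-9k/440}$ and $ne^\varepsilon\kappa\le2^{1-0.04k}$. Since $9/440>1/50$, the terms after $n\delta$ sum to at most $2^{-k/50}$. ∎

**Theorem B.5 (Formal version of Theorem 4.2).** *Let $n\le2^{k/80}$, $qS\le k^2/3200$ and $\varepsilon\le k/16$, and let $V$ be a random Lagrangian. Every $(\varepsilon,\delta)$-DP $(q,S)$-algorithm that maps vectors of $\mathbb F_2^{2k}$ to a classifier satisfies*
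$$\mathbb E_V\mathbb E_{Q_V}\big(h[V]-h[V^c]\big)\le n\delta+\tfrac32\,2^{-k/100}. \tag{8}$$
*Every $(\varepsilon,\delta)$-DP $(q,S)$-learner for subspace classification has $\mathrm{Acc}\le\frac12+\frac{n\delta}2+2^{-k/100}$.*

*Proof.* Let $A\subseteq V$ be a random subspace of dimension $a=\lceil k/2\rceil$, and put $\eta=2^{a-k}$. We use two symmetry facts.

First, given $A$, the quotient $V/A$ is a uniform Lagrangian of $A^\perp/A$. The symplectic group acts transitively on nonzero vectors. So a uniform point of $V$ is uniform in $A$ with probability $\eta$, and is otherwise uniform in $A^\perp\setminus A$. For every fixed $h$, this gives
$$\mathbb E\big[h[V]\mid A\big]\le h[A^\perp]+\eta.$$

Second, given $V$, every $z\notin V$ has the same probability of lying in $A^\perp$. Indeed, this is the probability that $A$ lies in a given hyperplane of $V$. Since $|V|/|A^\perp|=\eta$,
$$\mathbb E\big[h[A^\perp]\mid V\big]\le h[V^c]+\eta.$$

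With outer expectations over $(V,A)$, we obtain
$$\begin{aligned}
\mathbb E\,\mathbb E_{Q_V}h[V]
&\le\mathbb E\,\mathbb E_{Q_A}h[V]+k\gamma\\
&\le\mathbb E\,\mathbb E_{Q_A}h[A^\perp]+k\gamma+\eta\\
&\le\mathbb E\,\mathbb E_{Q_V}h[A^\perp]+k\gamma+\eta+n\delta+2^{-k/100}\\
&\le\mathbb E\,\mathbb E_{Q_V}h[V^c]+k\gamma+2\eta+n\delta+2^{-k/100}.
\end{aligned}$$
The first line is Lemma B.2. The second and fourth lines are the symmetry facts. The third is Theorem B.4, with ambient space $V$ and random subspace $A$. This proves (8).

Given a learner for labeled data, build an algorithm for unlabeled vectors as follows. Using the random tape, feed the learner either $(x_i,1)$ or $(u_i,0)$ with equal probability, where $u_i$ is uniform in $\mathbb F_2^{2k}$. This preserves privacy, passes and memory. When the $x_i$ are uniform in $V$, the simulated data are within distance $n2^{-k}$ of the true data. Now apply (2) and (8). ∎

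*Proof of Corollary 5.1.* By the Gilbert–Varshamov bound, there is an encoding $z\mapsto\bar z\in\{\pm p^{-1/2}\}^p$ of $\mathbb F_2^{2k}$ with $p=\Theta(k)$ and relative distance at least $1/4$. Distinct codewords are at Euclidean distance at least $1$ from each other, and each is at distance $1$ from the origin. Let $B(w)=(1-4\|w\|^2)_+^2$ and define
$$f(w;z)=-B(w)\langle w,\bar z\rangle-\sum_{y\ne0}(-1)^{\omega(y,z)}B(w-\bar y).$$
The terms are supported on balls of radius $1/2$ with disjoint interiors. Each term is $O(1)$-Lipschitz and $O(1)$-smooth, and vanishes together with its gradient on the boundary of its ball. Hence $f$ has the stated regularity and $|f|\le1$.

For $z$ uniform in $V$, we have $\mathbb E(-1)^{\omega(y,z)}=\mathbf 1\{y\in V\}$. The population loss therefore attains its minimum $-1$ at every $\bar y$ with $y\in V\setminus\{0\}$. Outside the open balls around these points it is at least $-0.15$, because $B(w)\|w\|\le0.15$.

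Since $\nabla f(0;z)=-\bar z$, the first step of SGD lands on $\bar z_1$. This is a minimizer unless $z_1=0$, and all per-sample gradients vanish there. This proves the first claim.

For the second claim, post-process the private output $w$. If $\|w-\bar y\|<1/2$ for some $y\ne0$, return $h(z)=\mathbf 1\{\omega(y,z)=0\}$. Otherwise return $h\equiv0$. Then $h[V]-h[V^c]$ is at least $1/2$ if $y\in V$, and is $0$ in all other cases. By (8), $w$ lies in the ball around a minimizer with probability at most $2n\delta+3\cdot2^{-k/100}$. Its expected excess loss is therefore at least
$$0.85\,\big(0.9-3\cdot2^{-k/100}\big)\ge\tfrac34.\qquad∎$$
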